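# Model-robust Bayesian regression with arbitrary covariates and no smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szpiro, Rice and Lumley (2010) showed that, for covariates taking finitely many values, a heteroscedastic Normal working model gives a posterior standard deviation for the linear trend that is within $o(n^{-1})$ of the sandwich standard error. They left the continuous case open. By placing the prior on the canonical parameters of the working model, we obtain the same almost sure conclusion, with the same remainder, for general covariates in any fixed dimension. We assume nondegeneracy, a finite fourth moment of the covariate $x$, and finite second moments of $y$ and $xy$. The true mean and variance functions need only be measurable, and the errors need not be Normal. If the true conditional variance is also positive, one series prior is consistent for both functions and gives Bernstein–von Mises theorems for both random and fixed designs. In contrast, spline priors with fixed knots for the mean and log standard deviation can be inconsistent even for smooth truths with Normal errors.

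## 1. Introduction

The sandwich standard error of Huber (1967) and White (1980) asks little of the data-generating mechanism. The mean need not be linear, the variance need not be constant, and neither needs to be continuous. A few finite moments suffice. A Bayesian account of this estimator should ideally hold just as widely.

Szpiro, Rice and Lumley (2010), henceforth SRL, proposed such an account. They model the outcome as Normal with unknown mean and variance functions, give the covariate distribution a Dirichlet prior, and study the posterior of the best linear approximation to the mean. Their main theorem concerns covariates with finitely many values. It states that the posterior mean approaches the least-squares estimate, and that the posterior standard deviation is within $o(n^{-1})$ of the sandwich standard error. For continuous covariates they suggested a spline prior and, on the evidence of simulations, expected a similar result under regularity conditions on the true functions.

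Other Bayesian approaches cover parts of this problem. A Dirichlet distribution on the pairs $(x,y)$ approximately reproduces the sandwich for general covariates [Lancaster (2003); Poirier (2011); Karabatsos (2016)]. With continuous covariates, however, the Bayesian bootstrap of pairs treats $y$ as a deterministic function of $x$, so it cannot separate noise from nonlinearity. The sandwich can also be introduced through an artificial posterior [Müller (2013); Hoff and Wakefield (2013)] or through the loss function [Li and Rice (2024)]. Norets (2015) justifies a Normal working model with nonparametric variance when the true mean is linear.

Semiparametric Bernstein–von Mises theorems allow nonlinear means [Castillo and Rousseau (2015); Ray and van der Vaart (2020); Walker (2026)]. They give first-order approximations under conditions on posterior contraction and approximation, which are usually verified through smoothness. For fixed designs, Abadie, Imbens and Zheng (2014) identify the correct variance and give a frequentist estimator of it.

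We keep the likelihood, target and covariate posterior of SRL and change the prior for the mean and variance. Our main result is a finite-sample bound on the difference between the posterior covariance and the sandwich. Under moment and nondegeneracy conditions it yields the $o(n^{-1})$ remainder for arbitrary covariates. Since standard errors have order $n^{-1/2}$, this is finer than first-order agreement. When the conditional variance is positive, we also show that a single prior separates noise from nonlinearity without any smoothness. To our knowledge, neither result was previously available for a Bayesian model of the mean and variance functions.

Three earlier ideas enter the construction. The canonical parametrization of heteroscedastic regression was used by Le, Smola and Canu (2005) and Immer et al. (2023). Integration by parts for posterior means in exponential families goes back to Diaconis and Ylvisaker (1979); see also Rosa (2026) for Stein's method in Bernstein–von Mises theory. Adding a least favorable direction to a prior is a device of Ray and van der Vaart (2020).

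Section 2 gives notation, and Section 3 states the main theorem. Section 4 treats consistency, fixed designs and asymptotic Normality. Section 5 gives the counterexample for fixed-knot splines, and Section 6 is a discussion. All proofs are in the Supplement that follows.

## 2. Notation and definitions

### 2.1. Target of inference

We observe $(x_i,y_i)\in\mathbb R^m\times\mathbb R$ for $i=1,\dots,n$, with $m$ fixed. The matrix $X$ has rows $x_i^t$, and $Y$ is the vector of outcomes. Our asymptotic results use the following condition.

**(A)** The observations are independent copies of $(x,y)$, where $E\|x\|^4<\infty$, $E(1+\|x\|^2)y^2<\infty$, and $A=E\,xx^t$ is nonsingular.

When $x$ includes an intercept, these moment conditions say exactly that the least-squares estimating function $x(y-x^t\alpha)$ is square integrable for every $\alpha$.

Let $\lambda_0$ be the law of $x$, and put $\phi_0(x)=E(y\mid x)$ and $\sigma_0^2(x)=\operatorname{Var}(y\mid x)$. For a mean function $\phi$ and a covariate distribution $\lambda$, the linear trend is
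$$\beta=\operatorname*{argmin}_\alpha\int\{\phi(v)-v^t\alpha\}^2\,d\lambda(v).$$
Its true value is $\beta_0=A^{-1}E\,xy$. Taking $\lambda$ to be the empirical distribution of the $x_i$ defines $\beta_{\rm fixed}$, with true value $\beta_{0,\rm fixed}$. Set
$$B_1=E\,\sigma_0^2(x)xx^t,\qquad B_2=E\{\phi_0(x)-x^t\beta_0\}^2xx^t,$$
$$V=A^{-1}(B_1+B_2)A^{-1},\qquad V_{\rm fixed}=A^{-1}B_1A^{-1}.$$

Write $G=X^tX$, $b=G^{-1}X^tY$ and $e_i=y_i-x_i^tb$. The sandwich matrix and the largest leverage are
$$\hat S=G^{-1}\Big(\sum_i e_i^2x_ix_i^t\Big)G^{-1},\qquad h=\max_i x_i^tG^{-1}x_i .$$

### 2.2. Bayesian inference

The working model is $y\mid x\sim N(\phi(x),\sigma^2(x))$. Its canonical parameters are
$$\eta=\phi/\sigma^2,\qquad \tau=1/\sigma^2 .$$
With a subscript $i$ denoting evaluation at $x_i$, the likelihood is proportional to
$$L=\prod_{i=1}^n 1\{\tau_i>0\}\,\tau_i^{1/2}\exp\Big\{-\frac{(\tau_iy_i-\eta_i)^2}{2\tau_i}\Big\}.\tag{1}$$
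Our priors let $\tau$ take any real value, and (1) assigns zero likelihood unless the precision is positive at every observed covariate. The same convention is used in gamma regression with the canonical link.

For $\lambda$ we follow SRL and use the limiting Dirichlet posterior, which is the Bayesian bootstrap of the covariates [Rubin (1981)]:
$$\lambda=\sum_i w_i\delta_{x_i}\Big/\sum_i w_i .$$
The $w_i$ are independent standard exponential variables, independent of $(\eta,\tau)$. Thus $\beta$ involves $\phi$ only at points where $\tau>0$.

We write $E_\pi$ and $\operatorname{Cov}_\pi$ for posterior moments. The point estimate is $\hat\beta=E_\pi\beta$, and $\hat\sigma_{\beta_j}$ is the posterior standard deviation of $\beta_j$. The quantities $\hat\beta_{\rm fixed}$ and $\hat\sigma_{\beta_j,\rm fixed}$ are defined in the same way.

## 3. General covariates

Consider priors of the form
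$$\eta=p+\eta^\circ,\qquad \tau=q+\tau^\circ.\tag{2}$$
Here $p$ and $q$ are polynomials on $\mathbb R^m$ containing all monomials of degree at most three and at most two, respectively. Their coefficients are independent standard logistic variables.

The smoothing component $(\eta^\circ,\tau^\circ)$ is any pair of random functions, independent of $(p,q)$, such that $\tau^\circ(v)$ has finite moments of all orders for each $v$. It may consist of splines or Gaussian processes, or it may be zero. Since $L\le\prod_i|\tau_i|^{1/2}$ and the constant term of $q$ has full support, the posterior is proper for every data set.

The degrees are chosen because the middle factor of $\hat S$ involves the outcomes through $y^2$ times quadratics in $x$ and $y$ times cubics in $x$. The polynomials make the posterior reproduce these statistics, whatever the smoothing component does.

**Theorem 1.** *Let the prior have the form (2).*

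*(i) For each $\kappa\ge1$ there are constants $n_0$ and $C$, depending only on $m$ and $\kappa$, with the following property. For every data set with $n\ge n_0$ and*
$$G/n\succeq\kappa^{-1}I,\qquad \frac1n\sum_i\big(\|x_i\|^4+\|x_i\|^2y_i^2\big)\le\kappa,\tag{3}$$
*we have*
$$\|\hat\beta-b\|\le \frac Cn,\qquad \|\operatorname{Cov}_\pi(\beta)-\hat S\|\le \frac{Ch}{n}.$$

*(ii) Under (A), almost surely $\hat\beta-b=O(n^{-1})$ and, for each $j$ with $V_{jj}>0$,*
$$\hat\sigma_{\beta_j}-\hat S_{jj}^{1/2}=o(n^{-1}).$$
*If $x$ is bounded, the last remainder is $O(n^{-3/2})$.*

The data-generating mechanisms in Theorem 1 of SRL satisfy (A) with bounded $x$. They also have $V_{jj}>0$, because the SRL posterior is improper if the outcome is constant at some covariate value. For those mechanisms, the priors (2) give remainders $O(n^{-1})$ and $O(n^{-3/2})$, where SRL state $o(1)$ and $o(n^{-1})$. Part (i) makes no assumption about how the data were sampled, and it is uniform over the smoothing component.

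## 4. Extensions

### 4.1. Mean and variance functions

Theorem 1 does not require the posterior to learn $\phi_0$ or $\sigma_0^2$. Learning them calls for a rich smoothing component.

Let $g_1,g_2,\dots$ be measurable functions with $|g_k|\le1$, such that every compactly supported continuous function on $\mathbb R^m$ is a uniform limit of their finite linear combinations. Tensor-product B-splines on all dyadic grids are one example. Choose any $s_k>0$ with $\sum_ks_k<\infty$. The *series prior* is (2) with
$$\eta^\circ=\sum_ks_ka_kg_k,\qquad \tau^\circ=\sum_ks_ka_k'g_k,\tag{4}$$
where the $a_k$ and $a_k'$ are independent standard logistic variables. This prior for $(\eta,\tau)$ is proper and depends on neither the data nor $n$. We add one condition.

**(B)** $\sigma_0^2(x)>0$ almost surely.

**Theorem 2.** *Under (A), (B) and the series prior, almost surely*
$$E_\pi\,\frac1n\sum_i(1+\|x_i\|^2)\Big[\{\phi(x_i)-\phi_0(x_i)\}^2+|\sigma^2(x_i)-\sigma_0^2(x_i)|\Big]\to0$$
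*and $E_\pi\,\lambda_0\{v:\tau(v)\le0\}\to0$.*

The outcome may be binary or heavy tailed, the covariate law may be singular, and $\sigma_0^2$ need not be bounded away from zero or infinity. The last assertion shows that the positivity convention in (1) affects a vanishing fraction of the population.

### 4.2. Fixed design matrix and asymptotic Normality

For a fixed design, the sandwich overstates the asymptotic variance by $A^{-1}B_2A^{-1}$. SRL remove this term by using at least four replicates at each covariate value. The series prior removes it without replication.

**Theorem 3.** *Under (A), (B) and the series prior, the following hold almost surely.*

*(i) $\hat\beta_{\rm fixed}-b=O(n^{-1})$ and $n\operatorname{Cov}_\pi(\beta_{\rm fixed})\to V_{\rm fixed}$.*

*(ii) The posterior laws of $\sqrt n(\beta-b)$ and $\sqrt n(\beta_{\rm fixed}-b)$ converge in total variation to $N(0,V)$ and $N(0,V_{\rm fixed})$, respectively.*

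*Consequently, if $z$ is the $0.975$ standard Normal quantile, the interval $\hat\beta_j\pm z\hat\sigma_{\beta_j}$ covers the $j$th coordinate of $\beta_0$ with probability tending to $0.95$. The corresponding fixed-design interval has the same limiting coverage for $\beta_{0,\rm fixed}$, conditionally on almost every covariate sequence.*

## 5. Splines on the original scale

SRL place splines on $\phi$ and $\log\sigma$. If the knots are held fixed, smoothness of the truth does not ensure that their theorem extends to this prior.

**Theorem 4.** *Let $x=(1,v)^t$ with $v$ uniform on $[0,1]$. Let $\mathcal S$ be a finite-dimensional space of continuous piecewise polynomials on $[0,1]$ containing the linear functions. Give $(\phi,\log\sigma)$ a proper prior on $\mathcal S^2$ that has full support and does not depend on $n$. There are a polynomial $\phi_0$ and a constant $c>0$ such that, when $y\mid v\sim N(\phi_0(v),e^{2v})$, the posterior probability of $\{\|\beta-\beta_0\|\le c\}$ tends to zero almost surely.*

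Since $b\to\beta_0$ and $\hat S\to0$, Chebyshev's inequality shows that the two conclusions of SRL's theorem cannot both hold in this example. The same splines with Normal coefficients, used as the smoothing component in (2), do satisfy Theorem 1.

## 6. Discussion

The two parts of the prior do different jobs. The polynomials match the total of noise and nonlinearity to the sample, which is all that the random-design variance requires. The series component divides that total correctly between its two sources, which is needed for a fixed design.

The results have limits. The dimension is fixed, and Theorems 2 and 3(ii) give no rates, nor does the covariance statement in Theorem 3(i). Those two theorems exclude outcomes that are deterministic on a covariate set of positive probability. Theorem 4 says nothing about a growing number of knots. We have not studied numerical performance, although the log posterior is concave for any finite truncation of (4), which should help computation.

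## Supplement: Proofs of theorems

### S1. Posterior moment identities

For a function $f$, write $T_f=\sum_if(x_i)(\phi_i-y_i)$.

**Lemma 1.** *Take any data set and any prior (2). If $f,f'$ are monomials of degree at most three and $g$ is a monomial of degree at most two, then*
$$|E_\pi T_f|\le1,\tag{5}$$
$$\Big|E_\pi\sum_ig(x_i)(\phi_i^2+\sigma_i^2-y_i^2)\Big|\le2,\tag{6}$$
$$\Big|E_\pi T_fT_{f'}-E_\pi\sum_if(x_i)f'(x_i)\sigma_i^2\Big|\le1.\tag{7}$$
*Under the series prior, (5) and (6) also hold for $f=g=s_kg_k$.*

*Proof.* Let $\zeta$ be the logistic density and $\psi(t)=-\zeta'(t)/\zeta(t)=\tanh(t/2)$. Then
$$|\psi|\le1,\qquad |\zeta''/\zeta|\le1,\qquad t\psi(t)\ge\max(0,|t|-1).$$
The function $L$ is continuous in $(\eta_i,\tau_i)_{i\le n}$. Where it is positive, $\ell=\log L$ is smooth and concave, with
$$\frac{\partial\ell}{\partial\eta_i}=y_i-\phi_i,\qquad \frac{\partial\ell}{\partial\tau_i}=\frac{\phi_i^2+\sigma_i^2-y_i^2}{2},\qquad\frac{\partial^2\ell}{\partial\eta_i^2}=-\sigma_i^2.\tag{8}$$

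Let $\theta_j$ be any logistic coefficient, and let $\theta_{-j}$ denote all the other parameters. The conditional posterior density of $\theta_j$ is proportional to $L\zeta$. It is smooth and unimodal on an open interval, and it tends to zero at both ends, exponentially fast at an infinite end. Its derivative is therefore integrable against $1+|\theta_j|$. For any $C^1$ function $\chi$ with bounded derivative, integration by parts gives
$$E_\pi[\chi(\theta_j)\partial_j\ell\mid\theta_{-j}]=E_\pi[\chi(\theta_j)\psi(\theta_j)-\chi'(\theta_j)\mid\theta_{-j}].\tag{9}$$

Let $\theta_0$ be the constant term of $q$, and put $R=\sum_i(\phi_i^2+\sigma_i^2)$. Taking $j=0$ and $\chi=1$ gives
$$E_\pi[R\mid\theta_{-0}]\le\sum_iy_i^2+2.\tag{10}$$
Hence $R$ is integrable, and so is every quantity in (5)–(7). Taking $\chi=1$ in (9) and using (8) proves (5) and (6), including the series case.

For (7), let $\theta_j,\theta_k$ be the coefficients of $f,f'$ in $p$. With the other parameters fixed, $L$ and its first two derivatives in these coefficients are bounded. Two integrations by parts show that $E_\pi[\partial_j\partial_kL/L]$ equals $E_\pi[\psi(\theta_j)\psi(\theta_k)]$ if $j\ne k$, and $E_\pi[(\zeta''/\zeta)(\theta_j)]$ if $j=k$. Both are at most one in absolute value. By (8), $\partial_j\partial_kL/L=T_fT_{f'}-\sum_if(x_i)f'(x_i)\sigma_i^2$. ∎

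### S2. Proof of Theorem 1

**Lemma 2.** *Let $k$ be a positive integer. Suppose that $z_i\in\mathbb R^m$ satisfy $\sum_iz_iz_i^t=I$ and $\max_i\|z_i\|^2\le1/(mk)$. Then $W=\sum_iw_iz_iz_i^t$ satisfies $E(\det W)^{-k/2}\le C(m,k)$.*

*Proof.* For $u=(u_1,\dots,u_k)\in\mathbb R^{mk}$, put $c_i=\frac12\sum_l(z_i^tu_l)^2$ and $c=\sum_ic_i=\|u\|^2/2$. The Gaussian integral and Tonelli's theorem give
$$E(\det W)^{-k/2}=(2\pi)^{-mk/2}\int Ee^{-\sum_iw_ic_i}\,du=(2\pi)^{-mk/2}\int\prod_i(1+c_i)^{-1}du .$$
Since $c_i\le c/(mk)$, concavity gives $\log(1+c_i)\ge(mk\,c_i/c)\log\{1+c/(mk)\}$. The integrand is thus at most $\{1+\|u\|^2/(2mk)\}^{-mk}$, which is integrable on $\mathbb R^{mk}$. ∎

In the proof of part (i), all constants depend only on $m$ and $\kappa$.

*Step 1: standardization.* Put
$$z_i=G^{-1/2}x_i,\quad h_i=\|z_i\|^2,\quad r_i=\phi_i-x_i^tb,\quad M=\sum_ie_i^2z_iz_i^t .$$
By (3), $h_i\le\kappa\|x_i\|^2/n$ and $\|b\|\le\kappa^{3/2}$. Together with $\sum_ih_i=m$, this gives
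$$\sum_ih_i^2\le C/n,\qquad m/n\le h\le Cn^{-1/2},\qquad\sum_ih_ie_i^2\le C.\tag{11}$$
Let $t=\sum_iz_ir_i$. The normal equations give $t=\sum_iz_i(\phi_i-y_i)$.

A monomial of degree $k$ in $z$ is a polynomial in $x$ with coefficients $O(n^{-k/2})$. Also $r_i^2-e_i^2=\phi_i^2-y_i^2-2(\phi_i-y_i)x_i^tb$. Lemma 1 therefore yields
$$E_\pi t=O(n^{-1/2}),\qquad E_\pi tt^t=E_\pi\sum_i\sigma_i^2z_iz_i^t+O(n^{-1}),\tag{12}$$
$$E_\pi\sum_i(r_i^2+\sigma_i^2)z_iz_i^t=M+O(n^{-1}).\tag{13}$$
Set $\rho^2=\|t\|^2+\sum_ih_ir_i^2$. Taking traces shows that $E_\pi\sum_ih_i(r_i^2+\sigma_i^2)\le C$ and $E_\pi\rho^2\le C$.

For a monomial $f$ of degree three, put
$$\Gamma_f=\sum_if(z_i)r_i=\sum_if(z_i)e_i+\sum_if(z_i)(\phi_i-y_i).$$
The first sum on the right is a function of the data, bounded by $(\sum_ih_i^2)^{1/2}(\sum_ih_ie_i^2)^{1/2}=O(n^{-1/2})$. By (5), (7) and (12), for each coordinate $t_a$ of $t$,
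$$E_\pi\Gamma_f=O(n^{-1/2}),\qquad |E_\pi t_a\Gamma_f|\le \frac Cn+E_\pi\sum_ih_i^2\sigma_i^2\le Ch.\tag{14}$$

*Step 2: expansion in the weights.* Put
$$\xi_i=w_i-1,\quad\Delta=\sum_i\xi_iz_iz_i^t,\quad W=I+\Delta,\quad U=t+\sum_i\xi_iz_ir_i .$$
Then
$$D:=G^{1/2}(\beta-b)=W^{-1}U=U-\Delta U+\Delta W^{-1}\Delta U.\tag{15}$$

Let $E_w$ denote expectation over the weights alone. For each fixed $k\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give $(E_w|\sum_i\xi_ic_i|^k)^{1/k}\le C_k(\sum_ic_i^2)^{1/2}$ for constants $c_i$. So the $L^k$ norms of $\|\Delta\|$ and $\|U\|$ under $E_w$ are $O(n^{-1/2})$ and $O(\rho)$. Moreover $\|W^{-1}\|\le(1+\|\Delta\|)^{m-1}/\det W$. By (11) and Lemma 2 with $k=32$, we have $E_w\|W^{-1}\|^8\le C$ for $n\ge n_0$.

By (15), the norm of $DD^t-UU^t+\Delta UU^t+UU^t\Delta$ is at most
$$C\|\Delta\|^2\|U\|^2(1+\|W^{-1}\|)^2(1+\|\Delta\|).$$
Hölder's inequality now gives
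$$E_wD=t-\sum_ih_iz_ir_i+O(\rho/n),\tag{16}$$
$$E_wDD^t=E_wUU^t-E_w(\Delta UU^t+UU^t\Delta)+O(\rho^2/n).\tag{17}$$

*Step 3: posterior averaging.* Since $E\xi_i^2=1$ and $E\xi_i^3=2$,
$$E_wUU^t=tt^t+\sum_ir_i^2z_iz_i^t,$$
$$E_w\Delta UU^t=\sum_ir_iz_iz_i^t(z_it^t+tz_i^t)+2\sum_ih_ir_i^2z_iz_i^t .$$
By (12) and (13), the first expression has posterior mean $M+O(n^{-1})$. In the second, each entry of the first sum is a sum of a bounded number of terms $t_a\Gamma_f$, so its posterior mean is $O(h)$ by (14). The last term has norm at most $2h\rho^2$. Thus (17) gives $E_\pi DD^t=M+O(h)$.

Each coordinate of $\sum_ih_iz_ir_i$ is a sum of $m$ terms $\Gamma_f$, so (12), (14) and (16) give $E_\pi D=O(n^{-1/2})$. Hence $\operatorname{Cov}_\pi(D)=M+O(h)$. Since $\|G^{-1/2}\|\le(\kappa/n)^{1/2}$ and $G^{-1/2}MG^{-1/2}=\hat S$, part (i) follows.

*Step 4: part (ii).* By the strong law, almost surely (3) holds eventually for a fixed $\kappa$, and $n\hat S\to V$. Also $\max_{i\le n}\|x_i\|^4=o(n)$, so $h=o(n^{-1/2})$. If $x$ is bounded, then $h=O(n^{-1})$. Finally,
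$$|\hat\sigma_{\beta_j}-\hat S_{jj}^{1/2}|\le|\hat\sigma^2_{\beta_j}-\hat S_{jj}|\big/\hat S_{jj}^{1/2}=O(hn^{-1/2}).\qquad∎$$

### S3. Proof of Theorem 2

Write $\langle F\rangle=E_\pi\,n^{-1}\sum_iF_i$. All limits below hold almost surely. By (10), $\langle\phi^2+\sigma^2\rangle$ is bounded. Steps 1 and 2 show that the posterior variance function is not too small, and Step 3 shows that it is not too large.

*Step 1: rescaling the coefficients.* Each coefficient $\theta_j$ has finite posterior moments, because $L\le\prod_i|\tau_i|^{1/2}$. Furthermore $E_\pi|\theta_j|R<\infty$. For $j\neq0$ this follows from (10), and for $j=0$ it follows from (9) with $\chi(t)=(1+t^2)^{1/2}$. We may therefore integrate (9) with $\chi(t)=t$ to obtain
$$E_\pi\theta_j\partial_j\ell=E_\pi\theta_j\psi(\theta_j)-1\ge\max(-1,\;E_\pi|\theta_j|-2).\tag{18}$$

If $\theta_j$ is $a_k$ or $a_k'$, then (8) gives $|\partial_j\ell|\le s_k(n+\sum_iy_i^2+R)$. Put $c=2+2Ey^2$. By (10), for all large $n$ and simultaneously for all $k$,
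$$E_\pi|\theta_j\partial_j\ell|\le cns_kE_\pi|\theta_j|.\tag{19}$$
Define
$$\mathcal K_n=\{k:cns_k>1/2\},\qquad\delta_n=\sum_{k\notin\mathcal K_n}s_k .$$
Dominated convergence gives $\delta_n\to0$ and $|\mathcal K_n|/n\le\sum_k\min(1/n,2cs_k)\to0$. For $k\notin\mathcal K_n$, (18) and (19) imply
$$E_\pi|\theta_j|\le4,\qquad E_\pi|\theta_j\partial_j\ell|\le4cns_k.\tag{20}$$

Since $\eta$ and $\tau$ are linear in the coefficients, (8) gives
$$\sum_j\theta_j\partial_j\ell=\frac12\sum_i\{1-\tau_i(y_i-\phi_i)^2\}.$$
By (20), we may take expectations term by term. Use the lower bound $-1$ from (18) for the $o(n)$ coefficients that belong to $p$, $q$ or $\mathcal K_n$, and use (20) for the rest. The result is
$$\limsup_n\,\langle\tau(y-\phi)^2\rangle\le1.\tag{21}$$

Let $\mathcal V_n$ be the span of the polynomials of degree at most three and the $g_k$ with $k\in\mathcal K_n$. This space is nonrandom and has dimension $d_n=o(n)$. Omitting the other terms from $\eta$ and $\tau$ gives $\tilde\eta,\tilde\tau\in\mathcal V_n$, and by (20),
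$$E_\pi\big(\|\eta-\tilde\eta\|_\infty+\|\tau-\tilde\tau\|_\infty\big)\le8\delta_n.\tag{22}$$

*Step 2: the posterior does not fit the noise.* Let $\gamma(x,y)$ be integrable with $E(\gamma\mid x)=0$. We claim that
$$\sup_{f,f'\in\mathcal V_n}\Big|\frac1n\sum_i\gamma(x_i,y_i)\,1\{f(x_i)>0,\ f'(x_i)>0\}\Big|\to0.\tag{23}$$
The sets $\{f>0\}$, $f\in\mathcal V_n$, have VC dimension at most $d_n$. By Sauer's lemma they cut out at most $(en/d_n)^{d_n}=e^{o(n)}$ subsets of $n$ points [Devroye, Györfi and Lugosi (1996), Chapter 13]. For bounded $\gamma$, (23) follows from Hoeffding's inequality conditional on $X$, a union bound and the Borel–Cantelli lemma. A general $\gamma$ can be approximated in $L^1$ by truncating and then centering conditionally on $x$, and the strong law controls the difference.

For positive integers $N$ and $H$, let $\tau_N=\min(\max(\tau,0),N)$, and let $\phi_H$ be $\eta/\tau$ clipped to $[-H,H]$. Set $\tau_N\phi_H=0$ when $\tau\le0$. As functions of $(\eta,\tau)\in\mathbb R^2$, both $\tau_N$ and $\tau_N\phi_H$ are continuous and piecewise smooth, with partial derivatives bounded by $H$. They are therefore Lipschitz. Moreover,
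$$\tau_N=\int_0^N1\{\tau>s\}\,ds,\qquad\tau_N(\phi_H+H)=\int_0^N\!\!\int_{-H}^H1\{\tau>s,\ \eta>u\tau\}\,du\,ds .$$
Using (22) to replace $(\eta,\tau)$ by $(\tilde\eta,\tilde\tau)$, and then applying (23), we get
$$\langle\gamma\tau_N\rangle\to0,\qquad\langle\gamma\tau_N\phi_H\rangle\to0.\tag{24}$$

Let $\varepsilon=y-\phi_0(x)$. Splitting according to whether $\varepsilon^2>H$ gives
$$|\langle\varepsilon\tau_N(\phi-\phi_H)\rangle|\le N\langle\phi^2\rangle^{1/2}\langle\varepsilon^21\{\varepsilon^2>H\}\rangle^{1/2}+NH^{-1/2}\langle\phi^2\rangle .$$
Let $n\to\infty$ and then $H\to\infty$. With (24), this shows that $\langle\varepsilon\tau_N\phi\rangle\to0$. At each observation,
$$\tau(y-\phi)^2\ge\tau_N\{\varepsilon^2+2\varepsilon(\phi_0-\phi)\}=\tau_N\sigma_0^2+\tau_N\{y^2-E(y^2\mid x)\}-2\varepsilon\tau_N\phi .$$
Hence (21) and (24) imply
$$\limsup_n\,\langle\tau_N\sigma_0^2\rangle\le1\quad\text{for every }N.\tag{25}$$

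*Step 3: local moment matching.* For rational $a$ and $u=g_k$, (5) and (6) give
$$\langle u(x)\{\sigma^2+(\phi-a)^2\}\rangle\to E\,u(x)(y-a)^2.\tag{26}$$
Because $\langle\phi^2+\sigma^2\rangle$ is bounded, (26) extends by linearity and uniform approximation to every compactly supported continuous $u$.

*Step 4: identification of the limit.* Fix a data sequence for which the preceding limits hold and the empirical law of $(x_i,\phi_0(x_i),\sigma_0^2(x_i))$ converges weakly to its population law. Let $\nu_n$ be the law of
$$\big(x_I,\ \phi_0(x_I),\ \sigma_0^2(x_I),\ \phi(x_I),\ \sigma^2(x_I)\big),$$
where $I$ is uniform on $\{1,\dots,n\}$ and $(\phi,\sigma^2)$ is an independent posterior draw. These laws are tight. Any subsequential limit is the law of some $(x,\phi_0(x),\sigma_0^2(x),\Phi,S)$, with $x\sim\lambda_0$, $S\ge0$ and $E(\Phi^2+S)<\infty$.

Apply the portmanteau theorem for nonnegative continuous functions to (25), reading $1/0$ as $\infty$, and let $N\to\infty$. This gives
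$$E\{\sigma_0^2(x)/S\}\le1.\tag{27}$$
In particular $S>0$ almost surely, by (B). The same theorem applied to (26), for all $u\ge0$, gives
$$E\{S+(\Phi-a)^2\mid x\}\le\sigma_0^2(x)+\{\phi_0(x)-a\}^2$$
almost surely, simultaneously for rational $a$. Both sides are continuous in $a$, so we may take $a=\phi_0(x)$. Divide by $\sigma_0^2(x)$, take expectations and add (27):
$$E\Big[\frac{\sigma_0^2(x)}{S}+\frac{S}{\sigma_0^2(x)}+\frac{\{\Phi-\phi_0(x)\}^2}{\sigma_0^2(x)}\Big]\le2 .$$
Since $s+1/s\ge2$ with equality only at $s=1$, we conclude that $S=\sigma_0^2(x)$ and $\Phi=\phi_0(x)$ almost surely. This identifies the limit of the whole sequence $\nu_n$.

Put $\omega=1+\|x\|^2$. By (6) and the strong law, both $\langle\omega(\phi^2+\sigma^2)\rangle$ and $\langle\omega(\phi_0^2+\sigma_0^2)\rangle$ tend to $E\,\omega y^2$, which is the mean of their common limit in distribution. These nonnegative variables are therefore uniformly integrable under $\nu_n$. Twice their sum dominates $\omega\{(\phi-\phi_0)^2+|\sigma^2-\sigma_0^2|\}$, which tends to zero in $\nu_n$-probability. This proves the first assertion.

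*Step 5: positivity away from the sample.* The Vapnik–Chervonenkis inequality [Devroye, Györfi and Lugosi (1996), Theorem 12.5] gives
$$P\Big(\sup_{f\in\mathcal V_n}\Big|\lambda_0\{f\le0\}-\frac1n\sum_i1\{f(x_i)\le0\}\Big|>\delta\Big)\le8(en/d_n)^{d_n}e^{-n\delta^2/32}.$$
So the supremum tends to zero almost surely. When $\|\tau-\tilde\tau\|_\infty\le\delta$,
$$\lambda_0\{\tau\le0\}\le\lambda_0\{\tilde\tau\le\delta\}\le\frac1n\sum_i1\{\tau_i\le2\delta\}+o(1)\le\frac{2\delta}n\sum_i\sigma_i^2+o(1).$$
Take posterior expectations, use (22), and let $\delta\to0$. ∎

### S4. Proof of Theorem 3

Put $T=\sum_ix_i(\phi_i-y_i)$ and $\Lambda=\sum_i\sigma_i^2x_ix_i^t$, so that $\beta_{\rm fixed}-b=G^{-1}T$. Lemma 1 gives $E_\pi T=O(1)$ and $E_\pi TT^t=E_\pi\Lambda+O(1)$. Theorem 2 gives $E_\pi\|\Lambda/n-B_1\|\to0$, and $B_1$ is positive definite by (A) and (B). This proves (i).

For (ii), fix a data sequence outside the exceptional null sets. Convergence in probability now refers to the posterior. Let $\alpha\in\mathbb R^m$ contain the coefficients of the linear monomials in $p$. Let $\mathcal F$ be generated by all other coefficients and the weights.

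Given $\mathcal F$, we have $T=\Lambda(\alpha-\alpha^*)$ for an $\mathcal F$-measurable $\alpha^*$, and $\nabla_\alpha\ell=-T$. Thus $Z=\Lambda^{-1/2}T$ has conditional density proportional to
$$\exp\{-\|z\|^2/2+u(z)\},\qquad|u(z)|\le\sqrt m\,\|\Lambda^{-1/2}\|\,\|z\|,$$
where the bound follows from $|\psi|\le1$. Since $\|\Lambda^{-1/2}\|\to0$ in probability, the total variation distance between this conditional law and $N(0,I)$ tends to zero in probability. The claim for $\beta_{\rm fixed}$ follows, because $\sqrt nG^{-1}\Lambda^{1/2}\to A^{-1}B_1^{1/2}$.

For $\beta$, let $G_w=\sum_iw_ix_ix_i^t$ and $\Lambda_w=\sum_iw_i\sigma_i^2x_ix_i^t$, and keep $r_i$ and $\xi_i$ from S2. The variable $r_i-\sigma_i^2x_i^t\Lambda^{-1}T$ is $\mathcal F$-measurable. Consequently $\sqrt n(\beta-b)=\mu_n+J_nZ$, where
$$J_n=\sqrt nG_w^{-1}\Lambda_w\Lambda^{-1/2},\qquad\mu_n=\sqrt nG_w^{-1}\Big\{\sum_i\xi_ix_ir_i+(I-\Lambda_w\Lambda^{-1})T\Big\}$$
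are both $\mathcal F$-measurable.

If $c_i$ is a fixed integrable function of $x_i$, then $n^{-1}\sum_i\xi_ic_i\to0$ in probability, since its variance is at most $n^{-2}\max_i|c_i|\sum_i|c_i|\to0$. Together with Theorem 2, this gives $G_w/n\to A$ and $\Lambda_w/n\to B_1$. Hence $J_n\to A^{-1}B_1^{1/2}$. Since $T/\sqrt n$ is bounded in probability, the term containing $T$ in $\mu_n$ is negligible.

Let $r_i^0=\phi_0(x_i)-x_i^t\beta_0$. By Theorem 2, (A) and $b\to\beta_0$,
$$E_\pi\Big\|n^{-1/2}\sum_i\xi_ix_i(r_i-r_i^0)\Big\|^2=\langle\|x\|^2(r-r^0)^2\rangle\to0 .$$
Also $n^{-1}\sum_i(r_i^0)^2x_ix_i^t\to B_2$ and $\max_i\|x_ir_i^0\|^2=o(n)$. Lindeberg's theorem therefore gives $\mu_n\Rightarrow N(0,A^{-1}B_2A^{-1})$.

The law of $\mu_n+J_nZ$ is within $o(1)$ in total variation of the law of $\mu_n$ convolved with $N(0,V_{\rm fixed})$. The density of this convolution converges pointwise to that of $N(0,V)$. Scheffé's lemma completes the proof of (ii).

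For coverage, the central limit theorem gives $\sqrt n(b-\beta_0)\Rightarrow N(0,V)$ under sampling. Also $b-\beta_{0,\rm fixed}=G^{-1}\sum_ix_i\varepsilon_i$. Apply the strong law to $E(\|x\varepsilon\|^21\{\|x\varepsilon\|>N\}\mid x)$ for each integer $N$. This verifies the conditional Lindeberg condition for almost every covariate sequence, so conditionally $\sqrt n(b-\beta_{0,\rm fixed})\Rightarrow N(0,V_{\rm fixed})$. Theorem 1(ii), part (i) above and Slutsky's lemma finish the proof. ∎

### S5. Proof of Theorem 4

There is a polynomial $g$ with
$$\int_0^1g\,dv=1,\qquad\int_0^1gfe^{-2v}dv=0\quad\text{for all }f\in\mathcal S.$$
Otherwise the first linear functional of $g$ would be a combination of the others. Density of the polynomials would then force $e^{2v}\in\mathcal S$, which is false. Take $\phi_0=\delta g$, with $\delta\in(0,1]$ to be chosen.

For $(f,l)\in\mathcal S^2$ and a distribution $P$ of $(v,y)$, put
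$$Q_P(f,l)=\int\Big[l(v)+\tfrac12e^{-2l(v)}\{y-f(v)\}^2\Big]dP .$$
Write $Q_n$ for the empirical version and $Q_\delta$ for the population version. The posterior is proportional to $e^{-nQ_n}$ times the prior, and $Q_n\to Q_\delta$ locally uniformly almost surely.

We first show that $Q_P\to\infty$ as $(f,l)\to\infty$. The bounds will hold uniformly over the population laws with $0\le\delta\le1$ and, for a given $\delta$, over the empirical laws with $n$ large. Let $s=\|l\|_\infty$. Equivalence of norms on $\mathcal S$ and the strong law give $\int|l|\,dP\ge c_1s$ for some $c_1>0$. There are two cases.

- If $\min l\ge-c_1s/4$, then $Q_P\ge\int l\,dP\ge c_1s/2$.
- Otherwise, since $l$ has Lipschitz constant at most $Cs$, we have $l\le-c_1s/8$ on some interval $J$ of a fixed, sufficiently fine grid. The least-squares residual $\inf_f\int1_J(y-f)^2dP$ is at least $|J|$ in the population, and eventually at least $|J|/2$ in the sample. Hence $Q_P\ge-s+c_2e^{c_1s/4}$ for some $c_2>0$.

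So $Q_P\to\infty$ as $s\to\infty$, uniformly in $f$. For bounded $s$, we have $Q_P\ge-s+\frac12e^{-2s}\int(y-f)^2dP\to\infty$ as $\|f\|_\infty\to\infty$.

The set $\mathcal M_\delta$ of minimizers of $Q_\delta$ is thus nonempty and compact. Given an open neighborhood of it, there is $\epsilon>0$ such that eventually $Q_n\ge\min Q_\delta+2\epsilon$ outside that neighborhood, while $Q_n\le\min Q_\delta+\epsilon$ on a fixed ball. The ball has positive prior mass, so the posterior mass of the neighborhood tends to one.

Pointwise minimization shows that $Q_0$ has the unique minimizer $f=0$, $l(v)=v$. Since $Q_\delta\to Q_0$ locally uniformly, the bounds above imply that $\mathcal M_\delta$ shrinks to this point as $\delta\to0$. For $(f,l)\in\mathcal M_\delta$, the function $f/\delta$ is the projection of $g$ onto $\mathcal S$ in $L^2(e^{-2l}dv)$. This projection is continuous in $l$ and vanishes at $l(v)=v$. We can therefore fix $\delta>0$ so that $\|f\|_\infty<\delta/4$ on $\mathcal M_\delta$. Then $\|\phi\|_\infty<\delta/4$ with posterior probability tending to one.

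Let $\bar x=\int x\,d\lambda$, which tends to $(1,1/2)^t$ in posterior probability. The normal equation for the intercept gives $\bar x^t\beta=\int\phi\,d\lambda$, whereas $(1,1/2)\beta_0=\int_0^1\phi_0\,dv=\delta$. Hence $\bar x^t(\beta_0-\beta)\ge\delta/2$ with posterior probability tending to one. Since $\|\bar x\|\le\sqrt2$, the theorem holds with $c=\delta/3$. ∎
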